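# Avoiding exp(R) with a Weak Win-Rate Learner through Harmonic Sampler Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

SE-POPO (Chen et al., 2025) turns a learner that maximizes win rate against a fixed sampler into one that maximizes reward. It replaces the sampler about $R$ times, where $R$ is the reward range, and its analysis needs every call to the learner to be almost perfect. We ask what happens when a call recovers only a fraction $\kappa<1$ of the achievable advantage over a 50% win rate. The update of SE-POPO, and every other running average of checkpoints, can then stall forever, even for $\kappa=1-4/\sqrt R$. We introduce the *harmonic sampler*, which weights each checkpoint roughly by the reciprocal of its age. For fixed $\kappa$, it finds an $\epsilon$-optimal policy in $O(R^{1/\kappa}\log(R/\epsilon))$ updates. We prove that this is optimal up to a constant factor among all ways of mixing checkpoints, including those that know the true reward.

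## 1 Introduction

Preference feedback saturates. Under the Bradley–Terry model, two responses that are both far better than an opponent beat it almost equally often, so separating them can take $\exp(R)$ comparisons. Chen et al. (2025) address this with two nested loops. The inner loop, POPO, maximizes win rate against a frozen sampler. The outer loop, SE-POPO, makes the result the next sampler. After $\lceil R\rceil$ calls, an error $\zeta$ in win rate becomes an error $O(R^3\zeta)$ in reward.

The outer loop treats the inner one as a black box, so it could be wrapped around any training procedure. However, its guarantee is empty unless each call comes within about $R^{-2}$ of the best possible win rate. A real round of training may improve most prompts, damage others, and collect only part of the available advantage. This suggests the following question.

> **Can sampler updates turn a weak win-rate learner into a reward-optimal policy, and how many updates does it take?**

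We answer both parts. Related work is discussed in Appendix A.

- **The usual updates fail.** No running average of checkpoints works, whatever its step sizes, even when the learner collects a $1-4/\sqrt R$ fraction of the advantage.
- **A harmonic mixture works for every $\kappa>0$.** Its weights are fixed in advance, and it converges geometrically. For $\kappa=1$, it also reduces the error amplification from $R^3$ to $R\log R$ while using $\tilde O(R)$ updates.
- **Its cost is optimal.** The necessary number of updates is $\Theta_\kappa(R^{1/\kappa}\log(R/\epsilon))$. A learner that collects half of the advantage needs about $R^2$ updates, and one that collects a tenth needs about $R^{10}$. Unlike in classical boosting, the dependence on the learner's weakness is exponential.

## 2 RLHF Preliminaries

Prompts are drawn from $\rho$, and a policy maps a prompt to a distribution over responses. Logarithms are natural.

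**Assumption 2.1 (Bradley–Terry model).** There is a reward $r^\star(x,y)\in[0,R]$, with $R\ge1$, such that $\mathbb P^\star(y\succ y'|x)=\sigma(r^\star(x,y)-r^\star(x,y'))$. Some policy $\pi^\star$ plays a reward-maximizing response $y^\star(x)$ at every prompt.

**Advantage.** Let $t(z)=2\sigma(z)-1=\tanh(z/2)$. This function is odd, increasing and bounded by 1. On $[0,\infty)$ it is concave and satisfies $t(z)\ge1-2e^{-z}$, and $t(1)\ge0.4$. Define
$$A(\pi,\mu)=\mathbb E_{x\sim\rho,\ (y,y')\sim\pi\otimes\mu(\cdot|x)}\big[t\big(r^\star(x,y)-r^\star(x,y')\big)\big],\qquad \Delta(\mu)=A(\pi^\star,\mu).$$
The win rate of $\pi$ against $\mu$ is $(1+A(\pi,\mu))/2$, and $\Delta(\mu)$ is the largest advantage any policy has over $\mu$.

**Performance metric.** The *gap* of a response is $r^\star(x,y^\star(x))-r^\star(x,y)$, and $\mathrm{SubOpt}(\mu)$ is the expected gap under $\mu$. Concavity gives $t(u)\ge u\,t(R)/R$ on $[0,R]$, so
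$$\mathrm{SubOpt}(\mu)\le3R\,\Delta(\mu).\tag{1}$$

**Definition 2.2 (Weak win-rate oracle).** Let $\kappa\in(0,1]$ and $\zeta\ge0$. Given a sampler $\mu$, a $(\kappa,\zeta)$-oracle returns some policy $\pi$ with
$$A(\pi,\mu)\ge\kappa\,\Delta(\mu)-\zeta.$$
Its choice may depend on the whole history.

The guarantee stated for POPO is the case $\kappa=1$.

**Mixing rules.** A mixing rule starts from $\pi_0=\pi_{\rm ref}$. At call $k$, it submits a mixture $\mu_k$ of $\pi_0,\dots,\pi_{k-1}$ and receives $\pi_k$. After $K$ calls, it outputs a mixture of $\pi_0,\dots,\pi_K$. The weights may depend on anything, including $r^\star$. This covers SE-POPO, fictitious play, and training against a Nash mixture of past checkpoints.

Let $K^\star(R,\kappa,\epsilon)$ be the least $K$ for which some mixing rule guarantees $\mathrm{SubOpt}\le\epsilon$ for every instance and every $(\kappa,0)$-oracle.

## 3 Harmonic Sampler Updates

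### 3.1 The cause of stalling

Bradley–Terry preferences are transitive between responses, but not between policies. The following identity isolates the intransitive part.

**Lemma 3.1 (Progress and circulation).** Let $u$ and $v$ be the gaps of independent responses from $\pi$ and $\mu$ to the same prompt. Then
$$A(\pi,\mu)=\Delta(\mu)-\Delta(\pi)+B(\pi,\mu),\qquad B(\pi,\mu)=\mathbb E[t(u)\,t(v)\,t(v-u)].$$

*Proof.* Take expectations in the subtraction formula $t(v-u)(1-t(u)t(v))=t(v)-t(u)$. ∎

The oracle's guarantee is therefore equivalent to
$$\Delta(\pi)\le(1-\kappa)\Delta(\mu)+B(\pi,\mu)+\zeta.\tag{2}$$
Without the circulation term $B$, this would be a contraction. But an oracle can earn its whole advantage from $B$, by raising most prompts slightly and dropping a few to the bottom. This defeats every running average.

**Proposition 3.2.** Let $\mu_1=\pi_0$ and $\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\pi_k$, where the step sizes $\alpha_k\in[0,1]$ may be chosen adaptively.

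1. If $\kappa\le1-4/\sqrt R$, there are an instance and a $(\kappa,0)$-oracle with $\mathrm{SubOpt}(\pi_k)=R/2$ for all $k$.
2. For the SE-POPO update $\alpha_k=1$, the same holds whenever $\kappa\le1-(2+2\log R)/R$.
3. For the SE-POPO update, there are an instance and a $(1,\zeta)$-oracle with $\mathrm{SubOpt}(\pi_k)=\min\{R/2,\ \zeta R^2/(4+4\log R)\}$ for all $k$.

### 3.2 Algorithm Design

A running average looks back over one time scale, and the oracle can tune its cycle to that scale. Intuitively, a reward confined to $[0,R]$ can appear to be rising on only about $\log R$ time scales at once. If the sampler spreads its weight evenly over more than $(\log R)/\kappa$ scales, circulation cannot supply a $\kappa$ fraction of the advantage. Equal weight per scale means weight $1/l$ at age $l$.

> **Algorithm 1: Harmonic sampler**
>
> **Input:** reference policy $\pi_{\rm ref}$, horizon $M>1$, number of calls $K$.
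>
> Set $q=1-1/M$, and set $\pi_i=\pi_{\rm ref}$ for all $i\le0$.
>
> **For** $k=1,\dots,K$, obtain $\pi_k$ by calling the oracle on
> $$\mu_k=\frac1{\log M}\sum_{l\ge1}\frac{q^l}{l}\,\pi_{k-l}.$$
>
> **Return** $\bar\pi=\sum_{i\le K}\lambda_i\pi_i$, where $\lambda_i=(1-\sqrt q)\,q^{(K-i)/2}$.

Both sets of weights sum to one. To sample from $\mu_k$, draw an age $l$ and query checkpoint $\max(k-l,0)$. The outer loop needs no reward model and no comparisons between checkpoints.

### 3.3 Theoretical Guarantees

**Theorem 3.3.** Suppose $\kappa\log M>\log(14R)$. With any $(\kappa,\zeta)$-oracle, Algorithm 1 satisfies
$$\mathrm{SubOpt}(\bar\pi)\le3R\cdot\frac{\kappa\log M}{\kappa\log M-\log(14R)}\left(\frac\zeta\kappa+e^{-K/(2M)}\right).$$
In particular, $M=(40R)^{1/\kappa}$ gives
$$K^\star(R,\kappa,\epsilon)\le\left\lceil2(40R)^{1/\kappa}\log\frac{3R\log(40R)}\epsilon\right\rceil\qquad(0<\epsilon\le1).$$

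**Theorem 3.4.** Let $c=e^{-10}/8$. For every $\gamma\in(0,1)$ there are $c_\gamma,R_\gamma>0$ such that, whenever $\kappa\le1-\gamma$, $R\ge R_\gamma$ and $0<\epsilon\le1$,
$$K^\star(R,\kappa,\epsilon)\ge c_\gamma\,(cR)^{1/\kappa}\log(R/\epsilon).$$

Thus, for each fixed $\kappa\in(0,1)$, all large $R$ and all $\epsilon\le1$,
$$\boxed{K^\star(R,\kappa,\epsilon)=\Theta_\kappa\big(R^{1/\kappa}\log(R/\epsilon)\big).}$$

**Remark 3.5 (Additive error).** No mixing rule can guarantee error below $R\min(1,\zeta/\kappa)$. Indeed, let $\pi_0$ have gap $R$ on a $\min(1,\zeta/\kappa)$ fraction of prompts and gap zero elsewhere. The oracle may then return $\pi_0$ forever. Theorem 3.3 matches this floor within a factor $O(\log R)$ at $M=(40R)^{1/\kappa}$, and within a constant factor at $M=(14R)^{1.1/\kappa}$.

**Remark 3.6 (Comparison with SE-POPO).** For $\kappa=1$, Algorithm 1 reaches error $O(\zeta R\log R)$ in $\tilde O(R)$ calls. By Proposition 3.2(3), no black-box analysis of the original update can match this. Substituting the stated POPO guarantee (Chen et al., 2025, Theorem 3.4) lowers the factor $R^8$ in their sample complexity to $R^4$, up to logarithms. Their proof of that guarantee assumes an exponentially long burn-in within each call, and both bounds inherit this condition. Theorems 3.3 and 3.4 do not rely on it.

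**Remark 3.7 (Prompt-dependent weights).** For any fixed $\zeta>0$, the lower bound also holds for rules that choose separate weights at every prompt, provided they learn about $r^\star$ only by inspecting a fixed finite number of prompts. The proof is in Appendix D.

## 4 Limitation & Conclusion

Sampler updates can boost a weak win-rate learner, and the harmonic mixture does so with the optimal order of updates. These are worst-case results, and we report no experiments. Algorithm 1 stores its checkpoints. The lower bound concerns black-box mixing, so it does not apply to methods that exploit a known reward class or consult a judge at inference time. We leave open the optimal exponent when the oracle's guarantee holds separately at every prompt.

## Appendix A. Related Works

**Reward scale in online RLHF.** Li and Yan (2025) obtain polynomial dependence on the model parameters for multi-armed bandits by moving the comparator at every step. Zhang et al. (2026) remove $\exp(R)$ from the leading regret term for general reward classes. For linear rewards, their leading term depends on $R$ more mildly than the bound in Remark 3.6. Kim et al. (2026) prove geometric convergence of on-policy DPO above a coverage threshold. These works analyze specific estimators under realizability, whereas we assume only Definition 2.2 about the learner.

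**Boosting and self-play.** The form of Definition 2.2 is borrowed from agnostic boosting (Kalai and Kanade, 2009). There the booster may relabel the data, while ours may only choose the opponent. Assos et al. (2023) and Zhang and Sandholm (2024) bound the number of best-response calls in general games. Cycles among random variables are classical (Usiskin, 1964), and Balduzzi et al. (2019) study self-play by splitting a game into transitive and cyclic parts.

**Increasing random sequences.** The closest result is due to Sawin and Tao, which we know through Fox et al. (2025, Proposition 1.6). If random variables $X_1,\dots,X_N\in[n]$ satisfy $\Pr(X_j>X_i)\ge p>1/2$ for all $i<j$, then $N\le n^{1/(2p-1)}$. This is our exponent with $\kappa=2p-1$, and their proof is also Fourier-analytic. Testing an order relation against the Hilbert matrix goes back to Kwapień and Pełczyński (1970). We claim neither that exponent nor that technique as new.

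Their bound requires each term to beat every predecessor by a fixed margin. Our oracle beats only one mixture, by a margin that vanishes near the optimum. The new steps are to use the Hilbert weights as the sampler and to bound circulation *in proportion to the remaining error*. An absolute bound on circulation would give only $\Delta\lesssim\log R/(\kappa\log M)$, which needs a horizon exponential in $R$ to certify constant reward error through (1).

Our lower bound builds on the cyclic digit windows of Gowers and Long (2016, Proposition 1.12), whose exponent is $1/p$. We randomize the windows to reach $1/(2p-1)$, and add a correction for preference noise so that only a constant factor is lost.

## Appendix B. Supporting Lemmas

Both lemmas are proved in Appendix F.

**Lemma B.1 (Circulation bound).** For any policies $(\pi_i)_{i\le K}$, summable weights $\lambda_i\ge0$ and $p\in(0,1)$,
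$$\sum_{i<k\le K}\frac{p^{k-i}}{k-i}\sqrt{\lambda_i\lambda_k}\,B(\pi_k,\pi_i)\le\log(7R)\sum_{i\le K}\lambda_i\Delta(\pi_i).$$

**Lemma B.2 (Long chains).** For every $\gamma\in(0,1)$ there are $l_0,L_0$ with the following property. If $\kappa\le1-\gamma$ and $L\ge L_0$, there are $n\ge(e^{-10}L)^{1/\kappa}/l_0$ jointly distributed random variables $F_1,\dots,F_n\in[0,4L]$ such that $\mathbb E\,t(F_j-F_i)\ge\kappa$ for all $i<j$.

## Appendix C. Proof of Theorem 3.3

Write $H=\log M$, $\Delta_i=\Delta(\pi_i)$ and $E=\sum_{i\le K}\lambda_i\Delta_i=\Delta(\bar\pi)$.

For $k\le0$, the formula for $\mu_k$ gives $\mu_k=\pi_k=\pi_{\rm ref}$, so $A(\pi_k,\mu_k)=0\ge\kappa\Delta(\mu_k)-\kappa$. Hence (2) holds for every $k\le K$, with additive error $\zeta_k=\zeta$ for $k\ge1$ and $\zeta_k=\kappa$ for $k\le0$. Multiply it by $H\lambda_k$ and sum over $k\le K$:
$$HE\le(1-\kappa)\underbrace{\sum_{k}\sum_{l\ge1}\lambda_k\frac{q^l}l\Delta_{k-l}}_{\text{Term 1}}+\underbrace{\sum_{k}\sum_{l\ge1}\lambda_k\frac{q^l}lB(\pi_k,\pi_{k-l})}_{\text{Term 2}}+H\underbrace{\sum_k\lambda_k\zeta_k}_{\text{Term 3}}.$$
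All sums converge absolutely.

**Bounding Term 1.** Since $\lambda_k=q^{-l/2}\lambda_{k-l}$ and $1-\sqrt q\ge1/(2M)$,
$$\text{Term 1}\le E\sum_{l\ge1}\frac{q^{l/2}}l=E\log\frac1{1-\sqrt q}\le E(H+\log2).$$

**Bounding Term 2.** We have $\lambda_kq^l=\sqrt{\lambda_k\lambda_{k-l}}\,q^{3l/4}$. Lemma B.1 with $p=q^{3/4}$ gives $\text{Term 2}\le E\log(7R)$.

**Bounding Term 3.** Since $\sum_{k\le0}\lambda_k=q^{K/2}$, we have $\text{Term 3}\le\zeta+\kappa e^{-K/(2M)}$.

**Finishing up.** Combining the three bounds,
$$\big(\kappa H-\log(14R)\big)E\le H\big(\zeta+\kappa e^{-K/(2M)}\big).$$
The first claim now follows from (1). For $M=(40R)^{1/\kappa}$, the factor on the left is $\log(40/14)>1$, which gives the second. ∎

## Appendix D. Proof of Theorem 3.4

Apply Lemma B.2 with $L=R/8$, so that $F_i\in[0,R/2]$ and $n\ge(cR)^{1/\kappa}/l_0$. Put
$$\eta=\gamma/3,\qquad J=\left\lceil\frac{\log(R/(2\epsilon))}{\log(1/\eta)}\right\rceil.$$

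A prompt is $x=(F_1,\dots,F_n,\xi)$, where $\xi$ is uniform on $[0,1]$ and independent of the $F_i$. The responses are $\star$ and the pairs $(m,i)$ with $0\le m<J$ and $1\le i\le n$. Set
$$r^\star(x,\star)=R,\qquad r^\star(x,(m,i))=\begin{cases}F_i,&\xi\le\eta^m,\\R,&\xi>\eta^m.\end{cases}$$

Let $\nu_{m,i}$ always play $(m,i)$. For large $R$,
$$\eta^m/2\le\Delta(\nu_{m,i})\le\eta^m,\qquad\mathrm{SubOpt}(\nu_{m,i})\ge\eta^{J-1}R/2>\epsilon.\tag{3}$$

Order these $nJ$ policies lexicographically. We claim that whenever $\nu'$ comes after $\nu$,
$$A(\nu',\nu)\ge\kappa\Delta(\nu).\tag{4}$$
Write $\nu=\nu_{m,i}$ and $\nu'=\nu_{m',j}$.

- If $m'=m$, Lemma B.2 gives $A(\nu',\nu)\ge\kappa\eta^m\ge\kappa\Delta(\nu)$.
- If $m'>m$, then $\nu'$ is optimal on $\{\xi>\eta^{m'}\}$. These prompts contribute $(1-\eta^{m'-m})\Delta(\nu)\ge(1-\eta)\Delta(\nu)$. The others contribute at least $-\eta^{m'}\ge-2\eta\Delta(\nu)$. The total is at least $(1-\gamma)\Delta(\nu)\ge\kappa\Delta(\nu)$.

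Let $\pi_{\rm ref}$ be the first policy in the order, and let the oracle return the next one at each call. By (4) and linearity, each answer is valid against every mixture of its predecessors. By (3), no mixture of these policies is $\epsilon$-optimal. Hence $K^\star\ge nJ$, which proves the theorem. ∎

**Proof of Remark 3.7.** Take $n'$ equally likely prompts and give each an independent copy of the reward table above. Use the same sequence of answers, with $K<nJ$. Allow the rule to read the entire table at each prompt it inspects.

Conditionally on what the rule has read, the other tables remain independent with their original law. By (4), each contributes a bounded term of nonnegative mean to $A(\pi_k,\mu_k)-\kappa\Delta(\mu_k)$, whatever weights are used at that prompt. By (3), each contributes a term of mean at least $\eta^{J-1}R/2>\epsilon$ to the output's suboptimality.

As $n'\to\infty$, the inspected prompts have vanishing mass. Hoeffding's inequality and a union bound show that, with probability tending to one, all $K$ answers are $(\kappa,\zeta)$-valid and the output is not $\epsilon$-optimal. ∎

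## Appendix E. Proof of Proposition 3.2

Let $x$ be uniform on $[0,R)$. A response $y\ge0$ has reward $(x+y)\bmod R$, and one further response has reward $R$. Every fixed response $y\ge0$ has expected gap $R/2$. For $z\ge0$, the reward of $y+z$ exceeds that of $y$ by exactly $z$, except with probability at most $z/R$. Its advantage over $y$ is therefore at least $t(z)-2z/R$.

Put $\alpha_0=1$, $\tau_0=0$ and $\tau_k=\alpha_0+\dots+\alpha_{k-1}$. For a parameter $s\ge0$, let $\pi_k$ play $y=s\tau_k$. This uses only step sizes chosen before call $k$.

The sampler $\mu_k$ selects checkpoint $I$ with probability $\Pr(I=i)=\alpha_i\prod_{i<m<k}(1-\alpha_m)$. Let $X=\tau_k-\tau_I$. Then
$$\mathbb EX=\sum_{m<k}\alpha_m\Pr(I\le m)=\sum_{m<k}\Pr(I=m)=1,\qquad\Pr(X\le z)\le\sum_{i<k:\ \tau_k-\tau_i\le z}\alpha_i\le z.$$
For $s>0$, the second bound gives $\mathbb Ee^{-sX}\le1/s$. Thus
$$A(\pi_k,\mu_k)\ge1-2\,\mathbb Ee^{-sX}-2s/R\ge1-2/s-2s/R.$$

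Taking $s=\sqrt R$ and using $\Delta\le1$ proves part 1.

For SE-POPO we have $X=1$, so $s=\log R$ gives $A(\pi_k,\mu_k)\ge1-b$, where $b=(2+2\log R)/R$. This proves part 2.

For part 3, use the instance of part 2 on a $\min(1,\zeta/b)$ fraction of prompts, and give all responses equal reward on the rest. Then $\Delta(\mu_k)-A(\pi_k,\mu_k)\le\zeta$, and the suboptimality is as stated. ∎

## Appendix F. Proof of Auxiliary Lemmas

### F.1 Proof of Lemma B.1

It suffices to prove the inequality at a fixed prompt and then average. Let $u_i$ be the gap under $\pi_i$, and put $V=\sum_i\lambda_i\mathbb E\,t(u_i)$.

For a bounded complex function $f$, define the sequence $\hat f_i=\sqrt{\lambda_i}\,\mathbb Ef(u_i)$, extended by zero for $i>K$. Since $0\le t\le1$ on $[0,R]$,
$$|f|\le a\,t\ \text{ on }[0,R]\quad\Longrightarrow\quad\|\hat f\|_2\le a\sqrt V.\tag{5}$$

Set $c_l=p^{|l|}/l$ for $l\ne0$, and define
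$$\mathcal Q(f)=\sum_{i<k}c_{k-i}\sqrt{\lambda_i\lambda_k}\;\mathbb E\,\mathrm{Im}\big[f(u_i)\overline{f(u_k)}\big]=\sum_{i\ne k}c_{k-i}\,\mathrm{Im}\hat f_i\,\mathrm{Re}\hat f_k.$$
The equality uses the independence of the responses and $c_{-l}=-c_l$. Convolution with $c$ has Fourier multiplier
$$\sum_{l\ne0}c_le^{\mathrm il\vartheta}=-2\mathrm i\arg(1-pe^{\mathrm i\vartheta}),$$
whose modulus is at most $\pi$. By Parseval's identity,
$$|\mathcal Q(f)|\le\pi\,\|\mathrm{Im}\hat f\|_2\,\|\mathrm{Re}\hat f\|_2.\tag{6}$$

Take $f_\omega(u)=t(u)e^{\mathrm i\omega u}$. By (5), $\|\hat f_\omega\|_2^2\le V$ and $\|\mathrm{Im}\hat f_\omega\|_2\le\omega R\sqrt V$. Therefore
$$|\mathcal Q(f_\omega)|\le\pi V\min\{1/2,\omega R\}.\tag{7}$$

We now use the standard sine transform
$$t(z)=\int_0^\infty\frac{2\sin(\omega z)}{\sinh(\pi\omega)}\,d\omega.$$
Since $\mathrm{Im}[f_\omega(v)\overline{f_\omega(u)}]=t(u)t(v)\sin(\omega(v-u))$, the left side of the lemma equals $\int_0^\infty2\mathcal Q(f_\omega)/\sinh(\pi\omega)\,d\omega$. Absolute convergence justifies the interchange. Split the integral at $1/(2R)$. By (7), it is at most
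$$V\left(1+\int_{1/(2R)}^\infty\frac{\pi\,d\omega}{\sinh(\pi\omega)}\right)=V\left(1+\log\coth\frac\pi{4R}\right)\le V\log(7R).$$
The last step uses $\coth z\le1+1/z$ and $R\ge1$. ∎

### F.2 Proof of Lemma B.2

**A building block.** For real $P\ge1$, cut the line into half-open blocks of length $P$ with a uniformly random offset. Give each block an independent phase, uniform on $[0,2P)$. Define
$$Z_i^P=(i+\text{the phase of the block containing }i)\bmod2P.$$
For an integer lag $l\ge1$, the increment $D^P=Z^P_{i+l}-Z^P_i$ has three properties.

- **(a)** $|D^P|<2P$, and $D^P$ is symmetric if $l\ge P$.
- **(b)** If $l<P$, then $D^P=l$ with probability at least $1-3l/(2P)$.
- **(c)** $\mathbb E\,t(D^P)\ge0$, and $\mathbb E\,t(D^P)\ge1/10$ if $P\ge10l$.

Values in different blocks are independent and uniform, which gives (a). If $l<P$, the two indices lie in different blocks with probability $l/P$. Within a block, the value wraps around with probability $l/(2P)$. This gives (b).

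For (c), different blocks contribute zero. Within a block we have $l<P$, and the conditional mean is
$$\Big(1-\frac l{2P}\Big)t(l)-\frac l{2P}\,t(2P-l)\ge0,$$
because $t(z)/z$ decreases on $(0,\infty)$. If $P\ge10l$, then (b) gives $\mathbb E\,t(D^P)\ge t(1)-3/10\ge1/10$.

**The sequence.** Let $\Lambda=\log L$, $T=(\Lambda-10)/\kappa$ and $N=e^T$. For $\Lambda\ge10$ we have $T-\Lambda\ge\gamma(\Lambda-10)-10$. We can therefore choose $L_0$, depending only on $\gamma$, so that
$$N\ge L,\qquad T-\Lambda\ge\gamma\Lambda/2+\log\log\Lambda,\qquad10\log\Lambda\le L.\tag{8}$$

Draw $P\in[1,N]$ with density $1/(PT)$. Independently, draw $Q=\min(L,1/U)$ with $U$ uniform on $(0,1)$. Using conditionally independent building blocks $Z^P$ and $\tilde Z^Q$, define for integers $0\le i\le N$
$$G_i=\begin{cases}Li/N+Z_i^P,&P\le L,\\(L/P)Z_i^P+\tilde Z_i^Q,&P>L.\end{cases}$$
Then $G_i\in[0,4L]$.

Fix a lag $1\le l\le N$ and let $h(P)=\mathbb E[t(G_{i+l}-G_i)\mid P]$, so that
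$$T\,\mathbb E\,t(G_{i+l}-G_i)=\int_1^Nh(P)\,\frac{dP}P.$$
Put $X=Ll/N\le\min(L,l)$, and write $\log_+=\max(\log,0)$. We split the integral into three ranges.

**Short periods, $P\le l$.** The increment $D^P$ is symmetric. If $P>L$, then $\tilde D^Q$ is symmetric too, since $Q\le L<l$. Hence $h\ge0$ throughout this range. For $P\le X/4$, the increment of $G$ is $X+D^P\ge X/2$. Therefore
$$\int_1^lh(P)\,\frac{dP}P\ge t(X/2)\log_+(X/4)\ge\log_+X-2.$$

For $P>l$, replace $D^P$ by $l$ in the definition of $h$ and call the result $\tilde h$. By (b), $h\ge\tilde h-3l/P$. This replacement costs at most 3 in total over the remaining two ranges.

**Intermediate periods, $l<P\le\min(lL,N)$.** This range has measure $\Lambda-\log_+X$ under $dP/P$. We bound the integral of $1-\tilde h$ over it.

On the part with $P\le L$, we have $\tilde h\ge t(l)$, so the contribution is at most $2e^{-l}\Lambda$.

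On the part with $P>L$, put $z=Ll/P\ge1$, so that $\tilde h=\mathbb E\,t(z+\tilde D^Q)$. Conditionally on $Q$, this mean is nonnegative by (c). For $z\ge2Q$, it is at least $1-2e^{-(z-2Q)}$ by (a). Since $Q\ge1$ and $\mathbb E\log Q\le1$, the contribution is at most
$$\mathbb E\left[\log(2Q)+\int_{2Q}^\infty2e^{-(z-2Q)}\frac{dz}z\right]\le\log2+2\le3.$$

**Long periods, $lL<P\le N$.** Here $\tilde h\ge\mathbb E\,t(\tilde D^Q)\ge0$. If $10l\le L$, then (c) gives $\tilde h\ge\Pr(Q\ge10l)/10=1/(100l)$.

**Finishing up.** Adding the three ranges,
$$T\,\mathbb E\,t(G_{i+l}-G_i)\ge\Lambda-8-2e^{-l}\Lambda+\mathbb 1\{10l\le L\}\frac{(T-\Lambda-\log l)_+}{100l}.$$
Choose a positive integer $l_0$ such that $400le^{-l}\le\gamma$ for all $l\ge l_0$.

- If $l\ge\log\Lambda$, then $2e^{-l}\Lambda\le2$.
- If $l_0\le l<\log\Lambda$, then by (8) the last term is at least $\gamma\Lambda/(200l)\ge2e^{-l}\Lambda$.

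In both cases the right side is at least $\Lambda-10=\kappa T$. Let $F_1,\dots,F_n$ be the $G_i$ whose indices are multiples of $l_0$. Then $n\ge N/l_0=(e^{-10}L)^{1/\kappa}/l_0$. ∎

## Appendix G. Generalization beyond the Bradley–Terry model

Suppose $y$ is preferred to $y'$ when $r^\star(x,y)-r^\star(x,y')+W>0$. Assume the noise $W$ is symmetric and integrable, its characteristic function $\chi$ satisfies $\int_0^\infty(1+\omega)|\chi(\omega)|\,d\omega<\infty$, and its continuous density is positive at zero.

**Theorem G.1.** In this model, the first bound of Theorem 3.3 holds with 3 and 14 replaced by constants depending only on the noise. For standard Gaussian noise (the Thurstone model), Theorem 3.4 also holds, so again $K^\star=\Theta_\kappa(R^{1/\kappa}\log(R/\epsilon))$.

*Proof.* The link is now
$$t(z)=2\Pr(W>-z)-1=\frac2\pi\int_0^\infty\sin(\omega z)\frac{\chi(\omega)}\omega\,d\omega.$$
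For $u\ge0$, the assumptions give $t(u)\ge c'\min(u,1)$ and $u(1-t(u))\le\min(u,\mathbb E|W|)\le C\,t(u)$. The first inequality replaces (1).

Define $B$ through the kernel $t(v-u)-t(v)+t(u)$, so that (2) still holds. It remains to prove Lemma B.1 with $\log R+O(1)$ in place of $\log(7R)$.

Let $g_\omega(u)=e^{\mathrm i\omega u}-1$. The kernel of $B$ is the integral of $\mathrm{Im}[g_\omega(v)\overline{g_\omega(u)}]$ against $2\chi(\omega)\,d\omega/(\pi\omega)$. We have $|tg_\omega|\le2t$ and $|(1-t)g_\omega|\le C\omega t$. By (5) and the convolution bound behind (6),
$$|\mathcal Q(g_\omega)-\mathcal Q(tg_\omega)|=O\big((\omega+\omega^2)V\big).$$
So replacing $g_\omega$ by $tg_\omega$ changes the integral by $O(V)$. It turns the kernel into
$$t(u)t(v)t(v-u)+t(u)t(v)\big(t(u)-t(v)\big).$$
By (7), the first part contributes at most
$$V\int_0^\infty\min\{1,2\omega R\}\frac{|\chi(\omega)|}\omega\,d\omega\le V(\log R+O(1)).$$
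The second part contributes $\mathcal Q(t-\mathrm it^2)\le\pi V$. Appendix C now applies with the new constants.

Finally, the lower bound uses only the properties of $t$ listed in Section 2, and the Gaussian link has all of them. ∎
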